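# Spectral Representation from a Biased Objective: Wide VICReg and Its Exact Critical Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** VICReg passes mini-batch covariances through nonlinear penalties, so its expected loss is biased, and this bias has been read as a need for large batches. We ask what the biased loss learns when the batch size $B$ is fixed and the embedding width $d$ grows. We treat the loss used in practice, with centered covariances, an off-diagonal penalty, and a hinge on the standard deviation. Without the numerical stabilizer under the square root, the inner products of near-optimal embeddings converge to an explicit multiple of the centered pointwise mutual information (PMI) for every $B\ge2$. For bounded PMI, the squared error has exact order $d^{-1/3}$. With a fixed small stabilizer, the same convergence holds if and only if the PMI is bounded by an explicit threshold. For the released hyperparameters this threshold is $1+24(B-2+2/B)$. At infinite width, the batch-size requirement of VICReg therefore comes from the stabilizer alone.

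## 1 Introduction

Many self-supervised objectives can be understood as factorizing the PMI kernel $\frac{\mathbb P(x,x')}{\mathbb P(x)\mathbb P(x')}$ of two views (HaoChen et al., 2021; Johnson et al., 2023). Dai, Li and Schuurmans (2026) develop this into a general framework and sort objectives into three classes: unbiased objectives, consistent surrogates, and biased objectives. VICReg (Bardes et al., 2022) falls into the last class. They debias a squared variant with a U-statistic, observe that the bias of the square root and the hinge is inherent, and conclude that VICReg needs large batches.

However, VICReg is run in a regime where the bias is not a small perturbation. Bardes et al. use $d=8192$ and report a drop of only 1.2% in accuracy at $B=128$, where the batch covariance has rank at most 127. Existing spectral analyses use full-data or population covariances (Balestriero and LeCun, 2022; Luthra et al., 2026), so they do not describe this regime. This leaves a basic question:

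- *Can an inherently biased objective still recover the spectral representation, with width taking the place of batch size?*

**Contribution.** We answer this question for VICReg with unrestricted encoders.

- Section 2 splits the expected mini-batch loss into a spectral loss, the variance of the squared embedding norm, and a term that depends only on the marginal laws of the coordinates.
- Section 3 shows that, without the stabilizer, wide VICReg recovers every square-integrable PMI at every batch size $B\ge2$. For bounded PMI we give matching upper and lower rates.
- Section 4 finds the exact critical batch size for a fixed stabilizer, under explicit conditions that the released hyperparameters satisfy. Below the critical batch size, a downstream task can be erased.

The proofs of the main results are in Appendix A.

## 2 Spectral View of Mini-Batch VICReg

### 2.1 The Objective and Its Target

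The views $x,x'$ are independent and identically distributed given a latent variable $z$, the *core set* of Dai et al. Their marginal $\mathbb P$ is an atomless distribution on a standard Borel space. We assume that the PMI is square-integrable and write
$$R(x,x')=\frac{\mathbb P(x,x')}{\mathbb P(x)\mathbb P(x')},\qquad T=R-1,\qquad \kappa=\operatorname{ess\,sup}R\in[1,\infty].$$
Kernels are identified with operators on $L_2(\mathbb P)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2$ norms and inner products, which for kernels are the Hilbert–Schmidt ones, and $|\cdot|$ for the Euclidean norm. The operator $T$ is positive semidefinite, because $\langle f,Tf\rangle=\operatorname{Var}(\mathbb E[f(x)|z])$.

An encoder is a square-integrable map $\xi$ into $\mathbb R^d$. Let $\hat S$ be the centered sample covariance of $\xi(x_1),\dots,\xi(x_B)$ for independent $x_k\sim\mathbb P$, with divisor $B-1$. The expected VICReg loss, multiplied by $d$, is
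$$L(\xi)=\alpha\,\mathbb E|\xi(x)-\xi(x')|^2+\beta\sum_{i}\mathbb E\Big(1-\sqrt{\hat S_{ii}+\varepsilon}\Big)_++\eta\sum_{i\ne j}\mathbb E\hat S_{ij}^2,\tag{1}$$
with $\alpha,\beta,\eta>0$. We follow the released implementation, which divides all three terms by $d$; the formula printed by Bardes et al. omits this factor in the first term. After the two branches are combined, the released values are $\alpha=\beta=25$, $\eta=2$ and $\varepsilon=10^{-4}$.

Since (1) is translation invariant, **all encoders are taken to be centered**. Write
$$K_\xi(x,x')=\xi(x)^\top\xi(x'),\qquad \rho=|\xi|^2,\qquad v_i=\mathbb E\xi_i^2,\qquad t=\mathbb E\rho,\qquad t_{-i}=t-v_i,$$
and set
$$b=\frac1{B(B-1)},\qquad a=1-\frac1B+b\in\Big[\frac12,1\Big],\qquad c=\frac{\alpha}{\eta a}.$$

A *$\delta$-minimizer* at width $d$ is an encoder whose loss (1) is within $\delta$ of the infimum at that width. A *wide minimizing sequence* consists of $\delta_d$-minimizers $\xi_d$ with $d\to\infty$ and $\delta_d\to0$. We say that VICReg *recovers the PMI* if $\|K_{\xi_d}-cT\|\to0$ along every such sequence.

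### 2.2 Sufficiency for Downstream Tasks

Recovering the PMI gives sufficiency with a linear head of bounded norm.

**Proposition 1.** *Let $y$ be conditionally independent of $x$ given $z$, with $\operatorname{Var}y\le1$. For every encoder there is a head $W\in\mathbb R^d$ with $|W|^2\le1/c$ and*
$$\mathbb E\big(\mathbb E[y|x]-\mathbb Ey-W^\top\xi(x)\big)^2\le\|K_\xi-cT\|/c.$$

*Proof.* Put $f_y=\mathbb E[y|x]-\mathbb Ey$ and $\Delta=\|K_\xi-cT\|$. For $f\in L_2$ we have $\langle f_y,f\rangle=\operatorname{Cov}(\mathbb E[y|z],\mathbb E[f|z])$, so
$$\langle f_y,f\rangle^2\le\langle f,Tf\rangle\le\big(|\mathbb E[f\xi]|^2+\Delta\|f\|^2\big)/c.$$
Apply the Riesz theorem to the functional $(\mathbb E[f\xi],\sqrt\Delta f)\mapsto\langle f_y,f\rangle$. It gives $f_y=W^\top\xi+\sqrt\Delta\,e$ with $|W|^2+\|e\|^2\le1/c$. ∎

### 2.3 Decomposition of the Biased Loss

Write
$$\hat S_{ij}=\frac1B\sum_k\xi_i(x_k)\xi_j(x_k)-b\sum_{k\ne l}\xi_i(x_k)\xi_j(x_l).$$
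The two sums are orthogonal in $L_2$ because $\xi$ is centered. Hence, for all $i,j$,
$$\mathbb E\hat S_{ij}^2=a\,(\mathbb E\xi_i\xi_j)^2+\tfrac1B\,\mathbb E\xi_i^2\xi_j^2+b\,v_iv_j,\tag{2}$$
where both sides are infinite if $\mathbb E\xi_i^2\xi_j^2$ is. We also have $\sum_{i,j}(\mathbb E\xi_i\xi_j)^2=\|K_\xi\|^2$ and $\mathbb E|\xi(x)-\xi(x')|^2=2t-2\langle K_\xi,T\rangle$.

Let $J(\xi)=L(\xi)-L(0)$ and $g(S)=\min\{1,\sqrt{S+\varepsilon}\}-\sqrt\varepsilon$, where $\varepsilon\le1$. Summing (2) and completing the square gives, for bounded $\xi$,
$$J(\xi)=\eta a\|K_\xi-cT\|^2+\frac\eta B\operatorname{Var}\rho+\Phi(\xi)-\eta ac^2\|T\|^2,\tag{3}$$
where
$$\Phi(\xi)=2\alpha t+\frac{\eta t^2}{B-1}-\sum_i\mathbb E\big[\beta g(\hat S_{ii})+\eta\hat S_{ii}^2\big].$$

The first term of (3) is a centered spectral contrastive loss. The square root and the hinge occur only in $\Phi$, which depends on the law of each coordinate but not on how the coordinates are coupled with each other or with $x$. We will compare an encoder with a recoupled version of itself, so that $\Phi$ cancels exactly.

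## 3 Recovery at Every Batch Size

**Theorem 2.** *Fix $B\ge2$ and $\alpha,\beta,\eta>0$. Let $\varepsilon=0$, or more generally $0\le\varepsilon\le d^{-2/3}$.*

1. *VICReg recovers every square-integrable PMI.*
2. *If $\kappa<\infty$, there are $C$ and $d_0$, depending only on $B,\alpha,\beta,\eta,\kappa$, such that for $d\ge d_0$ and $\delta\le1$, every $\delta$-minimizer satisfies*
$$C^{-1}d^{-1/3}\le\|K_\xi-cT\|^2\le C\,(d^{-1/3}+\delta).$$
3. *Suppose the square root in (1) is replaced by a power $p\in(0,1)$, and $\varepsilon\le d^{-1/(2-p)}$. Then both statements hold with the rate $d^{-p/(2-p)}$ and constants that also depend on $p$.*

The batch size affects the limit only through the scalar $c$. By Proposition 1, batches of two pairs yield a representation that is asymptotically sufficient for all downstream tasks.

**Remark (Where the Bias Goes):** The proof shows that the total variance $t$ has order $d^{1/3}$, while the alignment $\mathbb E[\xi(x)^\top\xi(x')]=\langle K_\xi,T\rangle$ stays bounded. Almost all of the variance is therefore view-specific noise. Spread over $d$ directions, this noise contributes $t^2/d\asymp d^{-1/3}$ to the squared kernel error. The bias is large, and it determines the size of the noise, but it does not distort the limiting kernel.

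**Remark (Other Variance Penalties):** Part 3 suggests a family of objectives. As $p$ approaches 1, the exponent of the rate approaches 1, although our constants deteriorate.

## 4 The Critical Batch Size

A fixed $\varepsilon>0$ gives the variance reward $\beta g$ a finite slope at zero. The total variance then stops growing with the width, and a batch-size requirement appears. Define
$$\kappa_B=1+\Big(B-2+\frac2B\Big)\Big(\frac{\beta}{4\alpha\sqrt\varepsilon}-1\Big).$$

**Theorem 3.** *Let $B\ge2$, and fix*
$$0<\varepsilon\le\min\Big\{\frac12,\ \frac{\beta}{10^5\,\eta},\ \Big(\frac{\beta}{16\alpha}\Big)^2\Big\}.\tag{4}$$
*The kernels of all wide minimizing sequences converge in $L_2(\mathbb P\otimes\mathbb P)$ to one limit $K_\infty$. Moreover,*
$$K_\infty=cT\quad\Longleftrightarrow\quad\kappa\le\kappa_B.$$

Condition (4) does not involve $B$, and the released hyperparameters satisfy it. For them $\kappa_B=1+24(B-2+2/B)$:

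| Batch size $B$ | 2 | 44 | 128 | 2048 |
|---|---|---|---|---|
| $\lfloor\kappa_B\rfloor$ | 25 | 1010 | 3025 | 49105 |

For example, suppose that the views share only a class label, which each view determines, and that there are $n$ equally likely classes. Then $\kappa=n$. For $n=1000$, the critical batch size is exactly 44.

Above the threshold, the limit can differ from $cT$ by more than a rescaling.

**Proposition 4.** *Assume (4), and let $\kappa_B<\kappa<\infty$. There are a distribution with $\operatorname{ess\,sup}R=\kappa$ and a task $y=y(z)\in\{\pm1\}$ with nonconstant $\mathbb E[y|x]$, such that $|\mathbb E[y\,\xi_d(x)]|\to0$ along every wide minimizing sequence.*

Heads of bounded norm are asymptotically uncorrelated with this task. Thus $\kappa_B$ is also the exact worst-case threshold for sufficiency with such heads.

## 5 Discussion

### 5.1 Relation to Earlier Work

The closest earlier result is the duality of Garrido et al. (2023). On a single batch, they show that the covariance penalty and a contrastive penalty differ only by fourth powers of row and column norms. The two penalties are therefore equivalent for doubly normalized embeddings. They also observe empirically that these norm terms lie near their lower bounds. Identity (3) is an expected-loss version of their algebra, and Dai et al. compute the analogous fourth-moment term for the squared variant. These identities do not determine the minimizers, since $\Phi$ can be much larger than the spectral term. Theorems 2 and 3 determine the limiting kernel without any normalization assumption. To our knowledge, they are the first recovery results for the hinge loss (1) at a fixed batch size.

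Bardes et al. chose the standard deviation over the variance to keep gradients from vanishing near collapse. Our results give that choice a second role: its infinite slope at zero removes the batch-size requirement in the wide limit. Dai et al. are right that the mini-batch and population objectives differ, but this difference alone does not force a large batch.

### 5.2 Scope

The results concern near-global minimizers of the expected loss over unrestricted encoders that act on one input at a time. They describe the embedding on which the loss is computed, and they do not address training dynamics. The constants in Theorem 2 are not optimized, and Theorem 3 has no rate, so neither gives a numerical guarantee at $d=8192$. Barlow Twins penalizes a batch-normalized cross-correlation, to which (3) does not apply. We leave its wide limit open.

## 6 Conclusion

A biased objective can recover the spectral representation at a fixed batch size. For wide VICReg without a stabilizer, two pairs per batch are enough. With a small stabilizer, the required batch size is given exactly by $\kappa\le\kappa_B$, and it grows linearly with the largest value of the PMI.

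## References

- R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS, 2022.
- A. Bardes, J. Ponce and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. ICLR, 2022.
- B. Dai, N. Li and D. Schuurmans. Spectral ghost in representation learning: A unified view from component analysis to self-supervised learning. arXiv:2601.20154, 2026.
- A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist., 1951.
- Q. Garrido, Y. Chen, A. Bardes, L. Najman and Y. LeCun. On the duality between contrastive and non-contrastive self-supervised learning. ICLR, 2023.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
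- D. D. Johnson, A. El Hanchi and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.
- A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR Ser. Mat., 1940.
- O. V. Sarmanov. Generalized normal correlation and two-dimensional Fréchet classes. Dokl. Akad. Nauk SSSR, 1966.

## Appendix A: Proofs

We use two standard facts about atomless probability spaces.

- Every set of positive measure carries a random vector with any prescribed conditional law on $\mathbb R^d$.
- For finitely many integrable $f_k$, there is a $\{\pm1\}$-valued $\chi$ with $\mathbb E[\chi f_k]=0$ for all $k$ (Lyapunov, 1940).

### A.1 Trimming One Coordinate

Fix a coordinate $u=\xi_i$ of an encoder with finite loss, and let $\zeta$ collect the other coordinates. By (2), the terms of $J$ that involve $u$ are
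$$\alpha\,\mathbb E(u(x)-u(x'))^2+Q(u)-\beta\,\mathbb Eg(\hat S(u)).\tag{5}$$
Here $\hat S(u)$ is the sample variance of $u$, and
$$Q(u)=\mathbb E[wu^2]+2\eta a\,|\mathbb E[u\zeta]|^2,\qquad w=\frac{2\eta}B|\zeta|^2+w_0,\qquad w_0=2\eta b\,t_{-i}.$$
Note that $\mathbb Ew=Bw_0$ and $\hat S(u)\le\frac2B\sum_ku(x_k)^2$.

**Lemma 5.** *Let $u=u_0+r$, where $u_0r\ge0$ and $r$ vanishes outside an event of probability $\pi\le1/(8B)$. Put $\bar u=u_0-\mathbb Eu_0$ and $\Gamma=\mathbb E[wr^2]$. Then*
$$Q(\bar u)\le Q(u)-\Gamma/4+4B\pi\,Q(u).$$

*Proof.* Let $m=\mathbb Er=-\mathbb Eu_0$. Then $Q(\bar u)$ is the squared norm, in $L_2\oplus\mathbb R^{d-1}$, of
$$\big(\sqrt w\,u_0,\ \sqrt{2\eta a}\,\mathbb E[u\zeta]\big)+\big(\sqrt w\,m,\ -\sqrt{2\eta a}\,\mathbb E[r\zeta]\big).$$
The first vector has squared norm at most $Q(u)-\Gamma$, since $u_0^2\le u^2-r^2$. By Cauchy–Schwarz,
$$m^2\,\mathbb Ew\le B\pi w_0\,\mathbb Er^2\le B\pi\Gamma,\qquad 2\eta a|\mathbb E[r\zeta]|^2\le2\eta\pi\,\mathbb E[r^2|\zeta|^2]\le B\pi\Gamma.$$
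Therefore $Q(\bar u)\le Q(u)-\Gamma+2\sqrt{2B\pi\Gamma Q(u)}+2B\pi\Gamma$. The third term is at most $\Gamma/2+4B\pi Q(u)$, and the fourth is at most $\Gamma/4$. ∎

We will also use the following consequence of Cauchy–Schwarz, for encoders of equal width with total variances $t$ and $\bar t$:
$$\|K_\xi-K_{\bar\xi}\|^2\le2(t+\bar t\,)\,\mathbb E|\xi-\bar\xi|^2.\tag{6}$$

### A.2 Proof of Theorem 2

**Preparation.** We treat a general power $p\in(0,1)$, so that $g(S)=\min\{1,(S+\varepsilon)^p\}-\varepsilon^p$. Formulas (3) and (5) are unchanged. Put
$$s=d^{-1/(2-p)},\qquad \tau=ds=s^{p-1}.$$
Then $\tau\to\infty$, and the claimed rate is $\tau s$. Throughout, $d$ is large and $\delta\le1$. Implied constants depend only on $B,\alpha,\beta,\eta,p$. Since $\varepsilon\le s\le1/2$,
$$0\le g(S)\le\min\{1,S^p\}\ \text{ for all }S\ge0,\qquad g(S)\ge p\tau S/2\ \text{ for }S\le s.$$

**Step 1: the total variance.** We show that every $\delta$-minimizer satisfies
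$$\tau\lesssim t_{-i}\le t\lesssim\tau\qquad\text{for all }i.\tag{7}$$
An encoder with independent symmetric coordinates $\pm\sqrt{\theta s}$, where $\theta\le1/2$, has $\hat S_{ii}\le s$. Hence it satisfies
$$J\le2\alpha\theta\tau-\tfrac12\beta p\,\theta\tau^2+\eta\theta^2\tau^2.$$
Taking $\theta$ to be a small constant shows that $-J(\xi)\gtrsim\tau^2$ for every $\delta$-minimizer. On the other hand, Jensen's inequality gives
$$-J(\xi)/\beta\le1+\sum_{j\ne i}v_j^p\le1+\tau^2(t_{-i}/\tau)^p.$$
This proves $t_{-i}\gtrsim\tau$. Next, $J(\xi)\le0$ and (2) give
$$\tau t\lesssim\eta b\sum_iv_it_{-i}\le\beta\sum_iv_i^p\le\beta\tau^2(t/\tau)^p.$$
Since $p<1$, it follows that $t\lesssim\tau$.

**Step 2: bounded coordinates.** We turn a $\delta$-minimizer $\xi$ into a $\delta$-minimizer $\bar\xi$ with
$$\max_i\|\bar\xi_i\|_\infty^2\lesssim s,\qquad\|K_\xi-K_{\bar\xi}\|^2\lesssim\delta.\tag{8}$$
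We modify the coordinates one at a time. No modification increases $J$, so (7) remains valid and $w_0\gtrsim\tau$ at every stage.

If $Q(u)\ge2\beta v_i^p$, set $\bar u=0$. By (5), this lowers $J$ by at least $Q(u)/2\gtrsim\tau v_i$.

Otherwise $\tau v_i\lesssim Q(u)<2\beta v_i^p$, so $v_i\lesssim s$ and $Q(u)\lesssim\tau s$. For a large constant $M$, let $r=u\,\mathbf 1\{u^2>Ms\}$ and $e=\mathbb Er^2$, and define $\bar u$ as in Lemma 5. Then $\|\bar u\|_\infty^2\le4Ms$ and $\pi\le e/(Ms)\lesssim1/M$. The three terms of (5) change as follows.

- By Lemma 5, $Q$ changes by at most $-w_0e/4+O(\tau e/M)$.
- The invariance term changes only when a view is trimmed, and then $(\bar u(x)-\bar u(x'))^2\le Ms$. It increases by at most $2\alpha\pi Ms\le2\alpha e$.
- The sample variance changes only when a sample is trimmed. Since $\hat S(u)\le2\max_ku(x_k)^2$, the last term increases by at most
$$\beta B\,\mathbb E\big[(2u^2)^p;\ u^2>Ms\big]\le2\beta BM^{p-1}\tau e.$$

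Choose $M$ large, and then $d$ large. The net decrease is then $\gtrsim\tau e\ge\tau\,\mathbb E(u-\bar u)^2$.

The total decrease over all coordinates is at most $\delta$, so $\mathbb E|\xi-\bar\xi|^2\lesssim\delta/\tau$. Now (6) and (7) give (8).

**Step 3: bounded random features.** Consider symmetric random functions $G$ with finitely many realizations, each of which is a centered simple function bounded by $\Lambda$. Let $\omega(\Lambda)$ be the infimum of $\|\mathbb E_G[G\otimes G]-T\|^2$ over such $G$. We claim that
$$\lim_{\Lambda\to\infty}\omega(\Lambda)=0,\qquad\text{and}\qquad\omega(\Lambda)\le16\kappa^2e^{-\Lambda^2/(8\kappa)}\ \text{ if }\kappa<\infty.\tag{9}$$

For a finite partition $\mathcal P$, let $T_{\mathcal P}$ be the average of $T$ over products of cells. It is positive semidefinite and annihilates constants. Along increasing partitions that generate the $\sigma$-algebra, $T_{\mathcal P}\to T$. Diagonalize $T_{\mathcal P}=\sum_k\lambda_ke_k\otimes e_k$, and let $G=\sum_k\pm\sqrt{\lambda_k}\,e_k$ with independent signs. This $G$ is bounded and has covariance $T_{\mathcal P}$, which proves the first claim.

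If $\kappa<\infty$, then $T_{\mathcal P}(x,x)\le\kappa$ and $\|G\|^2\le\kappa$. Clip $G$ to $[-\Lambda/2,\Lambda/2]$ and center it, obtaining $\tilde G$ with $\|\tilde G\|\le\|G\|$. Hoeffding's inequality gives $\Pr(|G(x)|>q)\le2e^{-q^2/(2\kappa)}$. Integrating this tail gives $\mathbb E_G\|G-\tilde G\|^2\le4\kappa e^{-\Lambda^2/(8\kappa)}$. Finally,
$$\|\mathbb E_G[\tilde G\otimes\tilde G]-T_{\mathcal P}\|^2\le4\kappa\,\mathbb E_G\|G-\tilde G\|^2,$$
and refining $\mathcal P$ proves (9).

**Step 4: recoupling.** This step combines a linear tilt in the style of Sarmanov (1966) with the removal of randomness on an atomless space, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

In this step $\nu_i$ and $v_i$ denote the law and variance of $\bar\xi_i$. Put
$$A=\max_i\|\bar\xi_i\|_\infty,\qquad V=\sum_iv_i^2,\qquad \Lambda=\frac{\sqrt V}{\sqrt c\,A}.$$
By (7) and (8), $V\gtrsim\tau^2/d=\tau s$ and $\Lambda^2\gtrsim\tau$.

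Take any $G$ admissible for $\omega(\Lambda)$, with covariance $H$, and independent copies $G_1,\dots,G_d$. Fix their realizations and let $m_i=\sqrt{c/V}\,v_iG_i$. Then $A|m_i|\le v_i$, so
$$\prod_i\Big(1+\frac{m_i(x)\,u_i}{v_i}\Big)\nu_i(du_i)\tag{10}$$
is a probability law with mean $m(x)$. Coordinates with $v_i=0$ are left equal to zero.

Take increasing generating finite partitions $\mathcal P_n$ on whose cells $m$ is constant. Let $\xi^{(n)}$ have law (10) on each cell of $\mathcal P_n$. Since $\mathbb Em_i=0$, each $\xi^{(n)}_i$ has law $\nu_i$. Hence $\Phi(\xi^{(n)})=\Phi(\bar\xi)$, and (3) gives
$$a\|K_{\bar\xi}-cT\|^2\le\frac\delta\eta+a\|K_{\xi^{(n)}}-cT\|^2+\frac1B\operatorname{Var}|\xi^{(n)}|^2.\tag{11}$$

The functions $\xi^{(n)}-m$ are uniformly bounded and have mean zero on every cell, so they converge weakly to zero. As $T$ is compact, $\langle\xi_i^{(n)},T\xi_i^{(n)}\rangle\to\langle m_i,Tm_i\rangle$. With $k_i=\mathbb E\bar\xi_i^3/v_i$, the product form of (10) gives
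$$\|K_{\xi^{(n)}}-cT\|^2\to V+\sum_{i\ne j}\langle m_i,m_j\rangle^2-2c\sum_i\langle m_i,Tm_i\rangle+c^2\|T\|^2,$$
$$\operatorname{Var}|\xi^{(n)}|^2=\sum_i\operatorname{Var}(\bar\xi_i^2)+\sum_{i\ne j}k_ik_j\langle m_i,m_j\rangle.$$

Now average over the $G_i$. For $i\ne j$,
$$\mathbb E_G\langle G_i,G_j\rangle=0,\qquad\mathbb E_G\langle G_i,G_j\rangle^2=\|H\|^2,\qquad\mathbb E_G\langle G_i,TG_i\rangle=\langle H,T\rangle.$$
The first expression therefore averages to at most $dA^4+c^2\|H-T\|^2$, and the second to at most $dA^4$. Since $dA^4\lesssim\tau s$, (8) and (11) yield
$$\|K_\xi-cT\|^2\lesssim\delta+\tau s+\omega(\Lambda),\qquad\text{where }\Lambda^2\gtrsim\tau.$$
By (9), this proves recovery in general and the upper rate when $\kappa<\infty$.

**Step 5: the lower rate.** If $\kappa<\infty$, then $\operatorname{tr}T\le\liminf\operatorname{tr}T_{\mathcal P}\le\kappa$. Let $\Pi$ be the projection onto the span of the coordinates of $\xi$. Then
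$$\sqrt d\,\|K_\xi-cT\|\ge\langle\Pi,K_\xi-cT\rangle\ge t-c\kappa\gtrsim\tau$$
for large $d$. Squaring gives $\|K_\xi-cT\|^2\gtrsim\tau^2/d=\tau s$. ∎

### A.3 Proof of Theorem 3

**Preparation.** Put
$$\sigma=\frac\beta{2\sqrt\varepsilon},\qquad\mu=\frac\sigma\eta,\qquad t_*=\frac{(B-1)(\sigma-2\alpha)}{2\eta}.$$
The inequality $\kappa\le\kappa_B$ is equivalent to $c(\kappa-1)\le t_*$. Condition (4) gives
$$\sigma\ge8\alpha,\qquad\eta\mu^2\ge25000\,\beta,\qquad4\varepsilon\le2\beta/\sigma\le8\cdot10^{-5}\mu.\tag{12}$$
In this proof, implied constants may depend on $B,\alpha,\beta,\eta,\varepsilon$, but not on the width.

For $S\le1-\varepsilon$ we have $\sigma S-\beta g(S)=\sigma S^2/(\sqrt{S+\varepsilon}+\sqrt\varepsilon)^2$. For larger $S$, the left side lies between this expression and $\sigma S$. Thus, for all $S\ge0$,
$$\frac{\sigma S^2}{2S+4\varepsilon}\le\sigma S-\beta g(S)\lesssim S^2.\tag{13}$$
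Let $h(S)=\sigma S-\beta g(S)-\eta S^2$. For bounded encoders, (3) becomes
$$J(\xi)=D(\xi)-\ell+\sum_i\mathbb Eh(\hat S_{ii}),\tag{14}$$
where $\ell=\eta ac^2\|T\|^2+\eta t_*^2/(B-1)$ and
$$D(\xi)=\eta a\|K_\xi-cT\|^2+\frac\eta B\operatorname{Var}\rho+\frac{\eta\,(t-t_*)^2}{B-1}.$$

Let $J_*$ be the infimum of $J$ over encoders of all widths, and $D_*$ the infimum of $D$ over bounded encoders of all widths. If coordinate 1 has the largest variance, then (2) and $\beta g(S)\le\min\{\beta,\sigma S\}$ give
$$J(\xi)\ge-\beta-\sigma t_{-1}+\eta b\,t_{-1}^2,\tag{15}$$
so $J_*$ is finite. Zero coordinates do not affect $J$. Hence $J(\xi_d)\to J_*$ along every wide minimizing sequence.

**Two operations.**

- *Splitting* replaces a bounded coordinate $u$ by $N$ copies of $u/\sqrt N$. It preserves $K_\xi$ and $\rho$. As $N\to\infty$, the change in $J$ tends to $-\mathbb Eh(\hat S(u))$.
- *Noise with a bounded profile $\psi\ge0$* consists of $N$ coordinates $\sqrt{\psi/N}\,\chi_k$. By Lyapunov's theorem, the sign functions $\chi_k$ can be chosen successively so that these coordinates are centered and orthogonal. The noise has squared norm $\psi(x)$, and its kernel has norm $\mathbb E\psi/\sqrt N$.

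Splitting every coordinate shows that $J_*\le D_*-\ell$. Noise with constant profile $t_*$ then gives $J_*\le-\eta t_*^2/(B-1)\le-3\beta$.

**Step 1: reduction to $D$.** Let $J(\xi)\le J_*+\delta$ with $\delta\le\beta/4$. We construct a bounded $\bar\xi$ with
$$D(\bar\xi)\le D_*+\delta,\qquad\|K_\xi-K_{\bar\xi}\|^2\lesssim\delta.\tag{16}$$

*A priori bounds.* For every $i$ we have $2\beta\le-J(\xi)\le\beta+\sigma t_{-i}$, so $w_0\ge2\eta b\beta/\sigma$. Deleting $u=\xi_i$ cannot lower $J$ by more than $\delta$, so (5) gives
$$Q(u)\le\beta+\delta\le5\beta/4.$$
In particular $v_i\lesssim1$, and (15) gives $t\lesssim1$.

*Large values are rare.* Put $A^2=B\mu/32$ and $\psi=\min\{u^2,A^2\}$. Consider replacing $u$ by noise with profile $\psi$, and let $N\to\infty$.

- The invariance cost of the noise is at most $2\alpha\,\mathbb E\psi$.
- Its covariance cost with the other coordinates tends to $\mathbb E[w\psi]\le Q(u)$, by Bessel's inequality.
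- Its internal covariance cost is at most $\eta A^2\,\mathbb E\psi/(B-1)\le\sigma\,\mathbb E\psi/16$, by (2).
- Its variance reward tends to $\sigma\,\mathbb E\psi$, by (13).

The cost (5) of the removed coordinate is at least $Q(u)-\beta$. Near-optimality therefore gives $(\sigma-2\alpha-\sigma/16)\,\mathbb E\psi\le\beta+\delta$. By (12),
$$\mathbb E\psi\le2\beta/\sigma\le8\cdot10^{-5}\mu.\tag{17}$$

*Clipping costs little.* Let $u_0$ be $u$ clipped to $[-A,A]$, so that $u_0^2=\psi$. Put $r=u-u_0$, $\bar u=u_0-\mathbb Eu_0$ and $\pi=\mathbb P(|u|>A)$. By (17),
$$B\pi\le B\,\mathbb E\psi/A^2\le0.00256,\qquad|\mathbb Eu_0|\le\sqrt{\mathbb E\psi}\le0.04A.$$
Clipping is 1-Lipschitz, so the invariance term does not increase. The sample variance changes with probability at most $B\pi$, and $0\le g\le1$. By Lemma 5, replacing $u$ by $\bar u$ changes $J$ by at most
$$-\Gamma/4+6\beta B\pi.\tag{18}$$

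*Splitting gains more.* Let $\hat S=\hat S(\bar u)$, $v=\mathbb E\bar u^2\le\mathbb E\psi$ and $m_4=\mathbb E\bar u^4$. By (2), $\mathbb E\hat S^2\ge v^2/2+m_4/B$. Since $\hat S\le\frac2B\sum_k\bar u(x_k)^2$ and $|\bar u|\le1.04A$,
$$\mathbb E\hat S^3\le8\Big(v^3+\frac{3vm_4}B+\frac{(1.04A)^2m_4}{B^2}\Big)\le8\Big(3v+\frac{1.04^2\mu}{32}\Big)\mathbb E\hat S^2\le0.28\,\mu\,\mathbb E\hat S^2.$$
If $\bar u=0$, then $u=0$ and there is nothing to do. Otherwise, (12), (13) and Cauchy–Schwarz give
$$\mathbb E[\sigma\hat S-\beta g(\hat S)]\ge\frac{\sigma(\mathbb E\hat S^2)^2}{2\,\mathbb E\hat S^3+4\varepsilon\,\mathbb E\hat S^2}\ge\frac{\sigma\,\mathbb E\hat S^2}{0.57\mu}\ge\frac32\eta\,\mathbb E\hat S^2.$$
Hence $\mathbb Eh(\hat S)>0$. Moreover, $|\bar u|\ge0.96A$ on the event $|u|>A$, so
$$\mathbb Eh(\hat S)\ge\frac\eta2\cdot\frac{\pi(0.96A)^4}B=\frac{0.96^4}{2048}\,\eta\mu^2B\pi\ge10\beta B\pi.$$
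Comparing with (18), clipping followed by splitting lowers $J$ by at least $\Gamma/4$, for all sufficiently large $N$.

*All coordinates.* Apply this procedure to each original coordinate in turn. The encoder stays within $\delta$ of $J_*$, so the estimates remain valid at every stage. Let $\bar\xi$ consist of the clipped and centered coordinates before splitting.

The total decrease is at most $\delta$, and $\Gamma\ge w_0\,\mathbb E(u-\bar u)^2$. Thus $\mathbb E|\xi-\bar\xi|^2\lesssim\delta$, and (6) gives the second part of (16). The final encoder has the same value of $D$ as $\bar\xi$, and its last term in (14) can be made arbitrarily small by taking each $N$ large. Hence
$$D(\bar\xi)-\ell\le J(\xi)\le D_*-\ell+\delta,$$
which is the first part of (16).

**Step 2: the limit exists.** Given bounded $\xi$ and $\xi'$, the concatenation $(\xi,\xi')/\sqrt2$ averages their kernels and their squared norms. The parallelogram law gives
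$$\tfrac14\eta a\|K_\xi-K_{\xi'}\|^2\le\tfrac12\big(D(\xi)+D(\xi')\big)-D_*.$$
All minimizing sequences of $D$ therefore have the same limiting kernel $K_\infty$. By (16), so do all wide minimizing sequences.

**Step 3: recovery when $\kappa\le\kappa_B$.** Write $T_{\mathcal P}(x,x')=\varphi(x)^\top\varphi(x')$ with $\varphi$ simple and centered. Then $c|\varphi|^2\le c(\kappa-1)\le t_*$. Concatenate $\sqrt c\,\varphi$ with noise of profile $t_*-c|\varphi|^2$. The result has $\rho\equiv t_*$, and its kernel tends to $cT_{\mathcal P}$ as $N\to\infty$. Refining $\mathcal P$ shows that $D_*=0$. Hence $K_\infty=cT$.

**Step 4: recovery forces $\kappa\le\kappa_B$.** Suppose that $K_\infty=cT$, and let $\xi_n$ be a minimizing sequence of $D$. For $\theta\in(0,1)$, concatenate $\sqrt{1-\theta}\,\xi_n$ with noise of constant profile $\theta t_*$. This multiplies $\rho-t_*$ by $1-\theta$. Letting $N\to\infty$ and then $n\to\infty$ gives
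$$D_*\le\eta ac^2\theta^2\|T\|^2+(1-\theta)^2D_*.$$
For this to hold at all small $\theta$, we must have $D_*=0$. Then $\rho_n\to t_*$ in $L_2$. Passing to the limit in $K_{\xi_n}(x,x')\le(\rho_n(x)+\rho_n(x'))/2$ gives $cT\le t_*$ almost everywhere. This is $c(\kappa-1)\le t_*$. ∎

### A.4 Proof of Proposition 4

**Construction.** Choose $n$ with $2^{n-1}\ge\kappa$, and let $z$ be uniform on $\{\pm1\}^n$. A view consists of bits $x^1,\dots,x^n$ together with an independent uniform variable, which makes its law atomless. The bit $x^k$ is $z_k$ flipped independently with probability $(1-\sqrt{\lambda_k})/2$. Then
$$R(x,x')=\prod_k\big(1+\lambda_k\,x^kx'^k\big).$$
For every sufficiently small $\lambda_n>0$, we can choose $\lambda_1=\dots=\lambda_{n-1}\in[0,1]$ so that $\prod_k(1+\lambda_k)=\kappa$. Then $\operatorname{ess\,sup}R=\kappa$ and $\operatorname{tr}T=\kappa-1$. The range of $T$ is spanned by eigenfunctions that are nonconstant products of bits.

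**The limiting kernel.** Since $c(\kappa-1)>t_*$, there is a unique $\vartheta>0$ with
$$\operatorname{tr}(cT-\vartheta I)_+=t_*+a(B-1)\vartheta.$$
Put $K_*=(cT-\vartheta I)_+$. Dropping the variance term from $D$ leaves the convex functional
$$\eta a\|K-cT\|^2+\frac{\eta\,(\operatorname{tr}K-t_*)^2}{B-1}.$$
Its gradient at $K_*$ is $2\eta a(\vartheta I-cT)_+$, which is positive semidefinite and annihilates $K_*$. So $K_*$ minimizes it over positive semidefinite $K$ of finite rank. Products of bits have modulus one, so $K_*$ is the kernel of a bounded centered encoder of constant norm. That encoder minimizes $D$, and therefore $K_\infty=K_*$.

**The erased task.** Since $\operatorname{tr}(cT-\vartheta I)_+\ge c(\kappa-1)-2^n\vartheta$, we have
$$\vartheta\ge\frac{c(\kappa-1)-t_*}{2^n+B}.$$
This bound does not depend on $\lambda_n$, so we can choose $c\lambda_n$ below it. Then $K_\infty$ annihilates the function $x^n$. For $y=z_n$ we have $\mathbb E[y|x]=\sqrt{\lambda_n}\,x^n$, and
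$$|\mathbb E[y\,\xi_d]|^2=\lambda_n\langle x^n,K_{\xi_d}x^n\rangle\to0.\qquad∎$$
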